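# Incompressibility of stable general DNNs in directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep feedforward neural network (DNN) on a directed acyclic graph (DAG) is stable against input perturbations if the Frobenius norms of its weight matrices sum to at most one on every level. This condition has been taken to mean that stable networks are compressible. We study how far a network can be compressed without losing the condition.

A series-connected network of depth $L$ can be reduced to $O(L^2\varepsilon^{-3})$ units with error $\varepsilon$. General DAGs behave differently. For all $n\ge2$ and $T\ge1$, we construct a stable network of depth $T$ with $O(nT)$ inputs and at most $2n^T$ units. Every stable network that approximates it to inverse-polynomial accuracy on $O(n^2T^2)$ given points has at least $n^T/2$ units.

For inputs in a cube, we show that the dimension-free cost of stable compression is $\varepsilon^{-\Theta(\min\{L,1/\varepsilon\})}$ units, even if the norm bound is relaxed by a constant factor. At unbounded depth, relaxing it by any polynomial in $1/\varepsilon$ still leaves a cost of $\exp(\varepsilon^{-1+o(1)})$.

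## 1 Introduction

DNNs are often trained at a much larger size than the one at which they are deployed, and they are expected to resist input perturbations at both sizes. The usual guarantee of such resistance is a bound on the norms of the weights. With one hidden layer, the same bound also gives compression: sampling $O(\varepsilon^{-2})$ units preserves the function up to $\varepsilon$ and does not increase the norm [2].

Hwang and Tung [1] represent a general DNN as a DAG whose nodes are grouped into levels and whose arcs carry matrices $\mathbf W_{ab}$. For ReLU activations, they show that the Lipschitz constant stays bounded as the depth grows if

$$\sum_{a\text{ at level }k}\ \sum_{b\to a}\|\mathbf W_{ab}\|_F\le 1\tag{1}$$

from some level on. They infer that the weights of a large network satisfying (1) are sparse or compressible. Their broader aim is to learn which properties of series-connected networks hold on all DAGs. These two points lead to our question: *can a network that satisfies (1) be replaced by a small network that also satisfies (1)?*

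For series-connected networks the answer is yes (Lemma 4). For general DAGs we prove the following.

- Some networks that satisfy (1) at every level cannot be shrunk by more than a factor of four at inverse-polynomial accuracy, although their size is exponential in the input dimension. The replacement may use any DAG, depth, signs and biases (Theorem 8).
- For inputs in a cube, the dimension-free cost of stable compression is $\varepsilon^{-\Theta(\min\{L,1/\varepsilon\})}$. At unbounded depth, the best error with $N$ units is therefore of order $\log\log N/\log N$, in place of the shallow rate $N^{-1/2}$. The lower bound also covers replacements with spectral-norm constraints on hidden arcs and arbitrary Lipschitz modules (Theorem 10).
- Some stable networks agree on the data with a network of polynomial size, yet every approximation with polynomially bounded norm has exponential size (Theorem 11).

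Sparsity and stability can thus be incompatible. The proof of Theorem 8 rests on a rigidity property. A stable network that uses nearly all of its norm in one direction must compute the value of an optimal stopping problem. A few evaluations then force it to reveal $T$ independent symbols one after another and to remember all of them.

Section 2 reviews related works. Section 3 sets up the model and states the rigidity property. Section 4 presents the upper and lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

**Notation:** We write $[n]=\{1,\dots,n\}$, $s_+=\max(s,0)$ and $\mathbb E[X;A]=\mathbb E[X1_A]$. Constants in $O(\cdot)$ are absolute unless they carry a subscript. Throughout, $0<\varepsilon\le1$.

## 2 Related works

The closest result is the direct approximation theorem of E and Wojtowytsch [3]. They iterate Maurey's sampling argument [2] and approximate a function of unit path norm and depth $L$ with $O_L(\varepsilon^{-2L})$ units, without increasing the norm. They note that the rate degenerates with $L$, and leave open whether the Monte Carlo rate should be expected. Norm-preserving width bounds for two hidden layers also appear in [4]. We know of no earlier lower bound for this problem whose exponent grows with the depth.

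Barron and Klusowski [5] view a normalized network as a Markov chain running from the output to the input. We use the same representation. Their sparse approximations depend on sums of subnetwork variations, in addition to the path norm. Path norms and Frobenius norms also give statistical complexity bounds that grow only mildly with depth [6, 7, 8]. Those bounds concern the number of distinguishable functions, and our results show that they do not yield small stable representatives. Layer-by-layer compression of series-connected networks is well known [9]. Our Lemma 4 is an application of the column sampling of [10].

Hertrich and Loho [11] prove exponential size lower bounds for monotone and input-convex networks through extension complexity. We impose no sign restriction. Approximate convexity is instead a consequence of the norm bound.

A related phenomenon appears in nested simulation. Plain scenario trees for optimal stopping grow exponentially with the horizon [12]. Estimators built from signed corrections can be much smaller [13, 14], but such corrections are costly in norm. Our proofs for the cube use the heavy–light decomposition of trees [15] and parity broadcasting of the kind studied in [16]. Lemma 5 adapts the penalization method for obstacle problems [17].

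## 3 Stable DNNs and DAG representations

### 3.1 Networks and their gain

The input space $\chi$ is the unit ball of $\mathbb R^d$ for either the Euclidean norm (the *ball model*) or the maximum norm (the *cube model*). Let $\|\cdot\|_*$ be the dual norm.

A *network* is a finite DAG of units with

$$s_v(x)=\langle\ell_v,x\rangle+\sum_{u\to v}w_{vu}z_u(x)+b_v,\qquad z_v=(s_v)_+ .$$

It computes $f=s_o$ at an output unit $o$. Its *size* is the number of units, and its *depth* is the largest number of ReLUs on a path. Its *gain* is $\gamma(f)=\gamma_o$, where

$$\gamma_v=\|\ell_v\|_*+\sum_{u\to v}|w_{vu}|\gamma_u .$$

This is the path norm with the biases left free, and it bounds the Lipschitz constant. We call a network *stable* if its gain is at most one.

**Lemma 1.** *(i) A stable network can be normalized, without increasing its size or depth, so that $\|\ell_v\|_*+\sum_u|w_{vu}|\le1$ for all $v$.*

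*(ii) In the ball model, stable networks compute the same functions, with the same numbers of ReLUs, as the scalar-output general DNNs that satisfy (1) at every level. Here arcs carry affine maps, possibly followed by a ReLU, and nodes add or concatenate.*

*Proof.* (i) Units of gain zero are constant and can be absorbed into biases. Divide every other hidden unit by $\gamma_v$, using homogeneity.

(ii) Assume (1). By induction, every linear functional of a node whose coefficient vector has norm one has gain at most one. Indeed, let an arc have a matrix $\mathbf W$ with rows $w_j$, and pair its output with a vector $p$ of norm at most one. The result has gain at most $\sum_j|p_j|\|w_j\|_2\le\|\mathbf W\|_F$.

Conversely, list the units of a normalized network in topological order. Represent $s_v$ by an addition node, and $z_v$ by a following ReLU arc of weight one. Arcs of weight zero place each node on its own level. Then (1) follows from (i). ∎

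Let $N(L,\varepsilon,C)$ be the least $N$ with the following property. For every dimension, every probability measure $\mu$ on $\chi$ and every stable $f$ of depth at most $L$, some network $g$ of size at most $N$ and gain at most $C$ has $\|f-g\|_{L^2(\mu)}\le\varepsilon$. The depth of $g$ is unrestricted, and $L=\infty$ means that the depth of $f$ is also unrestricted.

In the cube model we can allow more general replacements. Call a function $g$ *$(N,C)$-dominated* if there are vectors $\ell_1,\dots,\ell_N$ with

$$|g(x)-g(x')|\le\sum_{j=1}^N|\langle\ell_j,x-x'\rangle|\quad\text{on }\chi,\qquad\sum_j\|\ell_j\|_1\le C.\tag{2}$$

By induction over the DAG, a network of size $N$ and gain $C$ is $(N,C)$-dominated. The same induction applies to any general DNN of [1] whose nonlinear maps are 1-Lipschitz, including pooling and softmax. In that case $N$ is the total number of rows on the arcs leaving the input. The constant $C$ comes from the recursion $C_a=\sum_b\|\mathbf W_{ab}\|C_b$, with $C_{\rm input}=1$. The recursion uses the entrywise $\ell_1$ norm on input arcs and the spectral norm on all other arcs.

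### 3.2 Stopping networks

**Definition 2.** A *stopping network* is a Markov chain on a finite DAG with a starting state. Each terminal state carries a vector in $\mathbb R^D$. Some of the other states are *gates*, each with a cost $c\ge0$. Given $(a_0,a)\in\mathbb R^{1+D}$, values are assigned as follows.

- A terminal state with vector $U$ has value $a_0+\langle a,U\rangle$.
- A gate has the larger of $-c$ and the expected value of its successor.
- Any other state has the expected value of its successor.

The value of the starting state is denoted $G(a_0,a)$.

Let $U$ be the random terminal vector. We consider stopping times $\tau$ that stop only at gates, with $\tau=\infty$ allowed. Let $c_\tau$ be the cost of the gate reached, and let $M_\tau$ be the conditional mean of $U$ at time $\tau$. The *premium* of an affine function $\pi(M)=-a_0-\langle a,M\rangle$ is

$$\Pi(\pi)=\max_\tau\mathbb E[\pi(M_\tau)-c_\tau;\ \tau<\infty].$$

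Backward induction gives $G(a_0,a)=a_0+\langle a,\mathbb EU\rangle+\Pi(\pi)$. One can always decline to stop when the reward is negative, so every $\tau$ satisfies

$$\mathbb E[(\pi(M_\tau)-c_\tau)_+;\ \tau<\infty]\le\Pi(\pi).\tag{3}$$

If $a_0$ is replaced by $A>0$, Jensen's inequality places the premium between $0$ and $\mathbb E(|\langle a,U\rangle|-A)_+$. Since $(s-A)_+\le s^2/(4A)$, two evaluations of $G$ nearly determine a premium:

$$\bigl|\Pi(\pi)-\bigl(G(a_0,a)-G(A,a)+A-a_0\bigr)\bigr|\le\frac{\|a\|_2^2\,\mathbb E\|U\|_2^2}{4A}.\tag{4}$$

**Lemma 3 (rigidity).** *Let $g$ be a stable network of size $N$ in the ball model on $\mathbb R^{1+D}$. Let $e_0=(1,0,\dots,0)$ and $\delta=1-g(e_0)+g(0)$. There is a stopping network $G$, with at most $N$ distinct nonzero terminal vectors, such that*

$$\mathbb E\|U\|_2^2\le2\delta,\qquad|g(x)-g(0)-G(x)|\le2\delta\quad\text{for }\|x\|_2\le\tfrac12 .$$

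*Proof.* See Appendix A. ∎

## 4 Compressibility of stable DNNs

### 4.1 Compression via sampling

**Lemma 4.** *In the ball model, a series-connected network of depth $L$ with all $\|\mathbf W_k\|_F\le1$ can be approximated within $\varepsilon$ in $L^2(\mu)$ by a stable network of size $O(L^2\varepsilon^{-3})$.*

*Proof.* Subtract from each unit its value at $x=0$, so that the activations become shifted ReLUs fixing zero. Independently for each matrix $\mathbf W$ after the first, sample $J$ columns with probabilities $p_j$ proportional to their squared norms. Let $\hat{\mathbf W}$ be the average of the sampled matrices $\mathbf We_je_j^\top/p_j$. At most $J$ units per hidden layer remain in use.

The entries of $\hat{\mathbf W}$ and their absolute values are unbiased. Also, $\mathbb E\|(\hat{\mathbf W}-\mathbf W)y\|_2^2\le\|y\|_2^2/J$ for every $y$. Induction over the layers gives

$$\mathbb E\gamma(\hat f)\le1,\qquad\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\le(1+1/J)^L-1 .$$

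For $J=\lceil2L\varepsilon^{-3}\rceil$, the second quantity is at most $\varepsilon^3$. Some outcome therefore has $\gamma(\hat f)+\varepsilon^{-2}\|\hat f-f\|_{L^2(\mu)}^2\le1+\varepsilon$. The network $f(0)+(\hat f-f(0))/(1+\varepsilon)$ is stable and has error at most $3\varepsilon$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

On a general DAG, we first reduce the depth.

**Lemma 5.** *In either model, for every $k\ge0$, each stable network is uniformly within $4/(k+1)$ of a stable network of depth at most $k$.*

*Proof.* Normalize the network. In topological order, define intervals containing $s_v(\chi)$ by

$$I_v=b_v+[-\|\ell_v\|_*,\|\ell_v\|_*]+\sum_uw_{vu}(I_u)_+ .$$

Delete hidden units with $I_v\subset(-\infty,0]$. Put $\beta_v=(-\min I_v)_+$ and $B_v=\sum_u|w_{vu}|(B_u+\beta_u)$. The interval $(I_u)_+$ has length $|I_u|-\beta_u$, so $|I_v|+B_v\le2$ by induction.

Define $s_v^k$ from the $z_u^k$ by the same affine formula as $s_v$. At the unit $v$, write $E_k=2B_v/(k+1)$, and set $z_v^0=s_v^0$ and

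$$z_v^k=(1-p)s_v^k+p\,(s_v^{k-1})_+,\qquad p=\frac{\beta_v}{\beta_v+E_k}\quad(k\ge1),$$

with $p=0$ if $\beta_v=0$. These functions have gain at most one and depth at most $k$. We show by induction over the units that

$$|s_v^k-s_v|\le E_k,\qquad|z_v^k-z_v|\le E_k+\frac{2\beta_v}{k+1}.$$

The first bound follows from the second bound at the predecessors. For $k=0$, the second follows from $|s_v-z_v|\le\beta_v$. For $k\ge1$,

$$z_v^k-z_v\le(1-p)E_k+pE_{k-1}=E_k+pE_k/k\le E_k+\beta_v/k .$$

The same bound holds for $z_v-z_v^k$ where $s_v\ge0$. Where $s_v<0$, we have $z_v=0$ and $z_v^k\ge-(1-p)(\beta_v+E_k)=-E_k$. Since $1/k\le2/(k+1)$, the induction is complete. The required network is $s_o^k$. ∎

**Theorem 6.** *In either model, $N(L,\varepsilon,1)\le2\lceil4k^2/\varepsilon^2\rceil^k$, where $k=\min\{L,\lceil8/\varepsilon\rceil\}$.*

*Proof.* By Lemma 5, we may assume depth at most $k$ at the price of an error $\varepsilon/2$. We then sample as in [3]. A normalized network is an affine function plus $\sum_uw_{ou}(z_u-z_u(0))$, where $\sum_u|w_{ou}|\le1$ and $|z_u-z_u(0)|\le1$. Some average of $J$ sampled terms has error at most $J^{-1/2}$ and the same total weight. Apply this recursively to each sampled $s_u$. The result is stable, has at most $1+J+\dots+J^k$ units, and has error at most $kJ^{-1/2}$. Take $J=\lceil4k^2/\varepsilon^2\rceil$. ∎

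### 4.2 An incompressible network

**Example 7.** Let $n\ge2$, $T\ge1$ and $m=nT$. Let $q=c_0m^{-6}$ for a small absolute constant $c_0$. The space $\mathbb R^D$ has *symbol* coordinates $(t,i)\in[T]\times[n]$ and *clock* coordinates $t\in[T]$.

For a word $\omega\in[n]^t$, define $X_\omega\in\mathbb R^D$ as follows. Its coordinate $(s,i)$ is $1\{\omega_s=i\}$ if $s\le t$, and is $1/n$ if $s>t$. Its clock coordinates vanish.

Consider the stopping network whose gates are the words of lengths $1,\dots,T$, all with cost zero. It starts by moving to a uniform word of length one.

- From a word $\omega$ of length $t<T$, it appends a uniform symbol with probability $1-q$. Otherwise it terminates with the vector $X_\omega+e_t-(1-q)e_{t+1}$.
- From a word $\omega$ of length $T$, it terminates with the vector $X_\omega+qe_T$.

The conditional mean at a gate $\omega$ of length $t$, and the second moment, satisfy

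$$M_\omega=X_\omega+qe_t,\qquad\mathbb E\|U\|_2^2\le V:=T+2qT.\tag{5}$$

Let $F$ be the value of this stopping network. Since the costs vanish, $F$ is a positively homogeneous ReLU network. Put $\kappa=q^3$ and

$$f(x_0,x')=\frac{F(x_0,\kappa x')}{1+\kappa^2V/2}.$$

The numerator has gain $\mathbb E\sqrt{1+\kappa^2\|U\|_2^2}\le1+\kappa^2V/2$. Hence $f$ is stable in the ball model. It has depth $T$, size at most $2n^T$, and $1+(n+1)T$ inputs.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. For the network $f$ of Example 7, there is a uniform measure $\mu$ on at most $9(nT)^2$ points of the Euclidean unit ball such that every stable network $g$ with*

$$\|f-g\|_{L^2(\mu)}\le c\,(nT)^{-43}$$

*has at least $n^T/2$ units.*

*Proof.* See Appendix B. ∎

We have not optimized the exponent 43. With $n=2$, the input dimension is $d=3T+1$ and $2^{\Omega(d)}$ units are necessary. By Lemma 4, a series-connected network satisfying (1) needs only polynomially many units at the same depth and accuracy. Fixing either $T=L$ or $n=2$, and using Theorem 6, gives the following.

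**Corollary 9.** *In the ball model, $\varepsilon^{-L/44}\le N(L,\varepsilon,1)\le O_L(\varepsilon^{-2L})$ for each fixed $L$ and all sufficiently small $\varepsilon$. Moreover, $N(\infty,\varepsilon,1)=\exp(\varepsilon^{-\Theta(1)})$.*

### 4.3 Relaxing the stability condition

In the cube model, Theorem 6 is sharp up to the constant in the exponent, simultaneously in $L$ and $\varepsilon$. This remains true if the replacement is allowed a larger gain.

**Theorem 10.** *There are absolute constants $c_1,c_2>0$ with the following property. In the cube model, let $C\ge1$ and $k=\min\{L,1/\varepsilon\}$. If $k$ is sufficiently large in terms of $C$, then*

$$\varepsilon^{-c_1k/C}\le N(L,\varepsilon,C)\le\varepsilon^{-c_2k}.$$

*The lower bound holds for all $(N,C)$-dominated replacements.*

*Proof.* See Appendix C. ∎

The network used in the proof has no biases, and its skip connections carry only nonnegative inputs. It can therefore be written as a layered network in the unit ball of the space of [3]. Hence the linear growth with $L$ of the exponent in their theorem cannot be avoided by any dimension-free approximation that keeps the norm bounded.

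The next theorem allows the gain to grow as $\varepsilon$ decreases.

**Theorem 11.** *Let $k\ge1$, $T\ge2$ and $\varepsilon=1/(12\cdot6^kT)$. In the cube model, there are a stable network $f$ of depth $kT+1$ and a probability measure $\mu$ such that:*

*(i) some network of size at most $4(T+1)^k$ equals $f$ on the support of $\mu$;*

*(ii) for $C\ge1$, every $(N,C)$-dominated $g$ with $\|f-g\|_{L^2(\mu)}\le\varepsilon$ satisfies*

$$\log_2\bigl(N\lceil C^2/\varepsilon^2\rceil\bigr)\ge\frac{kT}{6\,(12C)^{1/k}}.$$

*Proof.* See Appendix D. ∎

Fix $a>0$ and $k>a$. The network in (i) has size $O_k(\varepsilon^{-k})$, whereas gain at most $\varepsilon^{-a}$ forces size $\exp(\Omega_{a,k}(\varepsilon^{-1+a/k}))$.

Alternatively, given $\varepsilon$ and $C$, take $k=\lceil\sqrt{\log(12C)}\rceil$ and $T=\lfloor1/(12\cdot6^k\varepsilon)\rfloor$. The right side of (ii) is then at least $\varepsilon^{-1}e^{-O(\sqrt{\log2C})}$. Together with Theorem 6, this gives the following.

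**Corollary 12.** *In the cube model, $N(\infty,\varepsilon,C)=\exp(\varepsilon^{-1+o(1)})$ as $\varepsilon\to0$, whenever $C\ge1$ and $\log C=o(\log^2(1/\varepsilon))$.*

## 5 Conclusions

Under condition (1), efficient stable compression holds for series-connected networks and fails for general DAGs. On the cube, depth reduction followed by nested sampling is optimal up to the constant in the exponent.

The results have two limits. They concern stability as certified by norms of weights, rather than the true Lipschitz constant. Also, Theorem 8 holds in polynomial dimension but keeps the gain at one, while Theorems 10 and 11 allow a larger gain but use exponentially many inputs. Whether an exponential lower bound holds in polynomial dimension for replacements of gain two remains open.

## References

[1] W.-L. Hwang and S.-S. Tung, Analysis of function approximation and stability of general DNNs in directed acyclic graphs using un-rectifying analysis, arXiv:2206.05997, 2022.

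[2] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inf. Theory* 39, 1993.

[3] W. E and S. Wojtowytsch, On the Banach spaces associated with multi-layer ReLU networks, arXiv:2007.15623, 2020.

[4] Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou, arXiv:2612.20642, 2026.

[5] A. R. Barron and J. M. Klusowski, Approximation and estimation for high-dimensional deep learning networks, arXiv:1809.03090, 2018.

[6] B. Neyshabur, R. Tomioka and N. Srebro, Norm-based capacity control in neural networks, *COLT*, 2015.

[7] N. Golowich, A. Rakhlin and O. Shamir, Size-independent sample complexity of neural networks, *COLT*, 2018.

[8] J. Nakhleh and R. D. Nowak, Deep neural variation spaces: a unifying perspective on depth and complexity, arXiv:2607.05546, 2026.

[9] S. Arora, R. Ge, B. Neyshabur and Y. Zhang, Stronger generalization bounds for deep nets via a compression approach, *ICML*, 2018.

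[10] P. Drineas, R. Kannan and M. W. Mahoney, Fast Monte Carlo algorithms for matrices I, *SIAM J. Comput.* 36, 2006.

[11] C. Hertrich and G. Loho, Neural networks and (virtual) extended formulations, arXiv:2411.03006, 2024.

[12] M. Broadie and P. Glasserman, Pricing American-style securities using simulation, *J. Econ. Dyn. Control* 21, 1997.

[13] Y. Chen and D. A. Goldberg, Beating the curse of dimensionality in options pricing and optimal stopping, arXiv:1807.02227, 2018.

[14] Y. Syed and G. Wang, Optimal randomized multilevel Monte Carlo for repeatedly nested expectations, *ICML*, 2023.

[15] D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, *J. Comput. Syst. Sci.* 26, 1983.

[16] E. Mossel, Reconstruction on trees: beating the second eigenvalue, *Ann. Appl. Probab.* 11, 2001.

[17] N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M. C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, *Ann. Probab.* 25, 1997.

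## A Proof of Lemma 3

Normalize $g$. The states of the chain are labelled by the following functions, with both choices of sign:

- $S=\pm(s_v-s_v(0))$ for each unit $v$;
- $Z=\pm(z_v-z_v(0))$ for each hidden unit $v$;
- the linear forms $\pm\langle\ell_v/\|\ell_v\|_2,x\rangle$ for $\ell_v\ne0$, and the zero function.

All of them are bounded by one on $\chi$. Each $S$ is a convex combination of $Z$-states of predecessors, a linear form, and zero. These coefficients are its transition probabilities. Each $Z$ moves to the $S$ with the same unit and sign. With $c=|s_v(0)|$, the function $Z$ has one of the forms

$$\text{(a) }\max(S,-c),\qquad\text{(b) }(S-c)_+,\qquad\text{(c) }\min(S,c),\qquad\text{(d) }\min(S+c,0).$$

The chain starts at $s_o-s_o(0)$.

Turn every state $R$ with $R(e_0)\le0$ into a terminal state with vector $0$. This removes form (d). Each remaining linear form $u_0x_0+\langle u,x'\rangle$ becomes a terminal state with vector $u$. At most one sign per unit remains, so there are at most $N$ such vectors. Among the remaining $Z$-states, form (a) becomes a gate of cost $c$, form (b) becomes a gate of cost $0$, and form (c) is not a gate.

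Let $R'$ be the value of the state $R$ in this stopping network. For $\|x\|_2\le1/2$ we have $|R'|\le1$. Put $\delta_R=1-R(e_0)$, and let $\mathbb E_R$ refer to the chain started at $R$. We prove by induction that

$$|R-R'|\le2\delta_R,\qquad\mathbb E_R\|U\|_2^2\le2\delta_R .$$

If $R(e_0)\le0$, then $\delta_R\ge1$ and both bounds are immediate. For a remaining linear form, $|R-R'|=(1-u_0)|x_0|$ and $\|u\|_2^2=1-u_0^2\le2(1-u_0)$. Both bounds pass to convex combinations.

Now let $Z(e_0)>0$. Then $\delta_Z\ge\delta_S$, so the second bound is inherited. For the first bound:

- in case (a), $|Z-Z'|\le|S-S'|$;
- in case (b), $|Z-Z'|\le|S-S'|+c$ and $\delta_Z=\delta_S+c$;
- in case (c), $S'\le1$ gives $|Z-Z'|\le\max(|S-S'|,1-c)$, and $\delta_Z\ge1-c$.

This completes the induction. At the starting state, $\delta_R=\delta$. ∎

## B Proof of Theorem 8

Put $r=q/12$, $A=q^{-4}$ and $\eta=mq$. The implied constants below do not depend on $c_0\le1$.

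**Step 1: the test points.** For each $(t,i)$, define the affine function

$$h(M)=2-M_{t,i}-M_t/q .$$

Let $\mathcal B_{t,i}$ consist of the functions $M_{t,j}-1\{j=i\}$ for $j\in[n]$, and $M_{s,j}-1/n$ for $s>t$ and $j\in[n]$.

By (5), $h$ and all $b\in\mathcal B_{t,i}$ vanish at the gates of $F$ that have length $t$ and last symbol $i$. At every other gate, $h\ge1\ge|b|$. A gate of the first kind is reached with probability $(1-q)^{t-1}/n$. The premiums of $F$ therefore satisfy

$$\Pi(\theta-h)=\theta/n+O(\eta)\quad(\theta=\tfrac12,1),\qquad\Pi(\pm b-h)=O(\eta)\quad(b\in\mathcal B_{t,i}).\tag{6}$$

Write each function in (6) as $-a_0-\langle a,M\rangle$. Then $|a_0|\le3$ and $\|a\|_2\le3/q$. The points $r(\kappa a_0,a)$ and $r(\kappa A,a)$ have norm at most $1/2$. Let $\mu$ be uniform on all these points together with $0$ and $e_0$. There are at most $2m(2m+2)+2\le9m^2$ of them.

Suppose that $g$ is stable, has size $N$, and satisfies $\|f-g\|_{L^2(\mu)}\le q^7/(3m)$. This accuracy equals $cm^{-43}$ with $c=c_0^7/3$. Then $|f-g|\le q^7$ at every test point. Since $f(0)=0$ and $f(e_0)\ge1-\kappa^2V/2$, Lemma 3 gives a stopping network $G_0$ with

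$$\delta\le\kappa^2V/2+2q^7 .$$

Divide its terminal vectors by $\kappa$ and its costs by $r\kappa$. The resulting stopping network has value $G(a_0,a)=G_0(r\kappa a_0,ra)/(r\kappa)$, and

$$\mathbb E\|U\|_2^2\le2\delta/\kappa^2\le T+O(\eta).\tag{7}$$

By the homogeneity of $F$, at each tested pair $(a_0,a)$ and $(A,a)$ we have

$$|G-F|\le\frac{2\delta+2q^7+\kappa^2V/2}{r\kappa}=O(Tq^2).$$

The right side of (4) is also $O(Tq^2)$, for both $F$ and $G$. Hence (6) holds for the premiums of $G$. From now on, all random variables refer to $G$.

**Step 2: times at which symbols are revealed.** Fix $(t,i)$, and let $\tau=\tau_{t,i}$ attain $\Pi(\frac12-h)$. Put

$$\xi_{t,i}=1\{\tau<\infty\},\qquad p=\mathbb E\xi_{t,i},\qquad H=\mathbb E[h(M_\tau)+c_\tau;\ \tau<\infty].$$

By (6), $p-2H=1/n+O(\eta)$ and $p-H\le1/n+O(\eta)$. Subtracting gives $H\le O(\eta)$. Applying (3) to $b-h$ and to $-b-h$ gives

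$$0\le\mathbb E[|b(M_\tau)|;\ \tau<\infty]\le H+O(\eta).$$

Thus $|H|=O(\eta)$, and

$$\mathbb E\xi_{t,i}=1/n+O(\eta),\qquad\mathbb E[|b(M_\tau)|;\ \tau<\infty]=O(\eta)\quad(b\in\mathcal B_{t,i}).\tag{8}$$

**Step 3: the terminal vector remembers the symbols.** By (8) and the definition of $M_\tau$,

$$\mathbb E[U_{t,j}\xi_{t,i}]=1\{j=i\}/n+O(\eta).\tag{9}$$

Expanding the squares and using (7)–(9), we obtain

$$\sum_{t,i}\mathbb E(U_{t,i}-\xi_{t,i})^2\le\mathbb E\|U\|_2^2-T+O(m\eta)\le O(m\eta).$$

Let $\zeta=\sqrt{m\eta}=\sqrt{c_0}\,m^{-2}$. Then $\mathbb E|U_{t,i}-\xi_{t,i}|=O(\zeta)$. By (9), it follows that $\mathbb E[\xi_{t,i}\xi_{t,j}]=O(\zeta)$ for $j\ne i$.

Let $\iota_t$ be the least $i$ that minimizes $\tau_{t,i}$, and put $\iota_t=*$ if all these times are infinite. The variables $\xi_{t,j}$ and $1\{\iota_t=j\}$ differ only if $\xi_{t,i}\xi_{t,j}=1$ for some $i\ne j$. Hence

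$$\mathbb E\bigl|U_{t,j}-1\{\iota_t=j\}\bigr|=O(n\zeta),\qquad\mathbb P(\iota_t=j)=1/n+O(n\zeta).\tag{10}$$

**Step 4: the symbols are nearly independent.** Fix $t\ge2$, and consider the stopping time $\sigma=\max_{s<t}\min_i\tau_{s,i}$. The word $\iota_{<t}$ belongs to $[n]^{t-1}$ exactly when $\sigma<\infty$, and it is then known at time $\sigma$. When finite, $\sigma$ equals one of the at most $m$ times $\tau_{s,i}$ with $s<t$. Thus (8) gives

$$\mathbb E\bigl[|(M_\sigma)_{t,j}-1/n|;\ \sigma<\infty\bigr]=O(m\eta)=O(\zeta).$$

Replace $1\{\iota_t=j\}$ by $U_{t,j}$ using (10), and then condition at time $\sigma$. This yields

$$\sum_{\omega\in[n]^{t-1}}\Bigl|\mathbb P(\iota_{<t}=\omega,\ \iota_t=j)-\tfrac1n\mathbb P(\iota_{<t}=\omega)\Bigr|=O(n\zeta).$$

For $t=1$, the same estimate is the second part of (10). Summing over $j$ and telescoping over $t$ gives

$$\sum_{\omega\in[n]^T}\bigl|\mathbb P(\iota=\omega)-n^{-T}\bigr|=O(mn\zeta)=O(\sqrt{c_0}).\tag{11}$$

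**Step 5: counting.** Apply Markov's inequality to (10), and use (11). With probability $1-O(\sqrt{c_0})$, we have $\iota\in[n]^T$ and $|U_{t,j}-1\{\iota_t=j\}|<1/2$ for all $t,j$. On this event, $U$ is nonzero and determines $\iota$.

There are at most $N$ nonzero terminal vectors, so some set of at most $N$ words has probability $1-O(\sqrt{c_0})$. By (11), $Nn^{-T}\ge1-O(\sqrt{c_0})$. This is at least $1/2$ when $c_0$ is small enough. ∎

## C Proof of Theorem 10

We first show that random signs hide most coordinates from each linear form.

**Lemma 13.** *Let $g(x,y)$ be $(N,C)$-dominated, with $x\in[-1,1]^\Omega$, and let $K\ge1$. There are a set $Q\subset\Omega$ with $|Q|\le NK$ and weights $p_\omega\ge0$ with $\sum_{\omega\in Q}p_\omega\le C$ such that*

$$\mathbb E_\sigma|g(\sigma\alpha,y)-g(\sigma\alpha',y)|\le\sum_{\omega\in Q}p_\omega|\alpha_\omega-\alpha'_\omega|+C/\sqrt K$$

*for all $y$ and all $\alpha,\alpha'\in[0,1]^\Omega$. Here $\sigma$ multiplies the coordinates by independent uniform signs.*

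*Proof.* Call an $x$-coefficient of $\ell_j$ in (2) *large* if its modulus exceeds $\|\ell_j\|_1/K$. Each form has fewer than $K$ large coefficients. Let $Q$ be the set of their positions, and let $p_\omega$ be the sum of their moduli at $\omega$. The other $x$-coefficients of $\ell_j$ have Euclidean norm at most $\|\ell_j\|_1/\sqrt K$. By Cauchy–Schwarz, this bounds their expected contribution to (2). ∎

The upper bound in Theorem 10 follows from Theorem 6. For the lower bound, put $R=\lfloor1/(48\varepsilon)\rfloor$ and $T=\min\{L-1,R\}$.

**The network.** Use the tree of words over $[R]$ with leaf set $\Omega=[R]^T$. The inputs are $x\in[-1,1]^\Omega$ and $y\in[-1,1]^T$. Put $H_\omega=|x_\omega|=(x_\omega)_++(-x_\omega)_+$ at the leaves, and

$$H_\omega=\Bigl(\frac1R\sum_{j=1}^RH_{\omega j}-\frac{y_{|\omega|+1}}{2R}\Bigr)_+$$

at the other nodes. The root has gain $2+T/(2R)\le3$. Hence $f=H_\varnothing/3$ is stable and has depth $T+1\le L$.

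**The measure.** Choose $t\in[T]$ uniformly and set $y=e_t$. Each node of length $t-1$ throws balls independently and uniformly into its $R$ children.

- Under $P_0$, it throws one ball.
- Under $P_1$, it throws zero or two balls with equal probability, independently of the other nodes.

For a leaf $\omega$, let $\alpha_\omega$ be half the number of balls in its ancestor of length $t$. Put $x=\sigma\alpha$ and $\mu=(P_0+P_1)/2$.

A node that throws $B$ balls has value $(B-1)_+/(2R)$. All other internal nodes simply average. Thus $\mathbb E_0f=0$ and $\mathbb E_1f=1/(12R)$. If $\|f-g\|_{L^2(\mu)}\le\varepsilon$, then

$$\mathbb E_1g-\mathbb E_0g\ge\frac1{12R}-2\varepsilon\ge\frac1{24R}.\tag{12}$$

**The coupling.** Apply Lemma 13 with $K=R^3$. Call a child *heavy* if it holds more than a fraction $R^{-1/4}$ of its parent's leaves in $Q$, and *light* otherwise. A node has at most $R^{1/4}$ heavy children. The path to a leaf in $Q$ passes through at most $4\log(NK)/\log R$ light children.

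Let $\theta\le R^{-3/4}$ be the proportion of heavy children of a throwing node. Under $P_0$, the heavy children together receive zero or one ball with probabilities $1-\theta$ and $\theta$. Under $P_1$, they receive zero, one or two balls with probabilities $1-\theta+\theta^2/2$, $\theta-\theta^2$ and $\theta^2/2$. In both cases, a single ball is placed uniformly. The counts on the heavy children can therefore be coupled to agree except with probability $\theta^2\le R^{-3/2}$.

Use this coupling independently at all throwing nodes, with the same $t$ and $\sigma$. For a leaf below a heavy child, $\mathbb E|\alpha_\omega-\alpha'_\omega|\le R^{-3/2}$. For a leaf below a light child, $\mathbb E|\alpha_\omega-\alpha'_\omega|\le\mathbb E\alpha_\omega+\mathbb E\alpha'_\omega=1/R$. Averaging over $t$, Lemma 13 and (12) give

$$\frac1{24R}\le\frac CR\cdot\frac{4\log(NR^3)}{T\log R}+2CR^{-3/2}.$$

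Once $\sqrt R\ge96C$, this implies $N\ge R^{T/(192C)-3}$. For $k$ large in terms of $C$, we have $T\ge k/100$, $R\ge\varepsilon^{-1/2}$ and $T/(192C)\ge6$. The lower bound follows. ∎

## D Proof of Theorem 11

**The measure.** Use the binary tree with leaf set $\Omega=\{0,1\}^{kT}$. Level $j$ consists of the edges from length $j-1$ to length $j$. Divide the levels into $k$ consecutive blocks of $T$ levels. Mark one level in each block, uniformly and independently, and let $y\in\{0,1\}^{kT}$ indicate the marks.

Assign bits $B_\omega$ from the root downwards. Across an unmarked level, both children copy the parent's bit. Across a marked level, the children are uniform subject to $B_{\omega0}\oplus B_{\omega1}=B_\omega$. At the leaves, put $x_\omega=\sigma_\omega B_\omega/T$ with independent uniform signs. Let $P_b$ be the law of $(x,y)$ when the root bit is $b$, and let $\mu=(P_0+P_1)/2$.

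**The network.** Put $F_\omega=T|x_\omega|$ at the leaves. In each block, start with $G=H=F$ at the bottom and compute upwards:

$$G_\omega=\tfrac12(G_{\omega0}+G_{\omega1}),\qquad H_\omega=\tfrac12\bigl(H_{\omega0}+H_{\omega1}-y_{|\omega|+1}\bigr)_+ .$$

At the top of the block, set $F_\omega=2G_\omega-4H_\omega$.

Suppose that $F=B$ at the bottom of a block. Then $G=H=B$ below the mark. Just above the mark, $H_\omega=B_{\omega0}B_{\omega1}/2$, and so $2G_\omega-4H_\omega=B_{\omega0}\oplus B_{\omega1}=B_\omega$. Higher up, both $G$ and $H$ are averaged, which preserves this identity. By induction, $F_\varnothing=B_\varnothing$.

The leaves have gain $2T$, and each block changes a gain $\gamma$ into at most $6\gamma+2T$. Hence $f=F_\varnothing/(3\cdot6^kT)$ is stable, and $\mathbb E_1f-\mathbb E_0f=4\varepsilon$.

**Proof of (i).** Let $\omega$ be at the top of a block. Let $a$ be the bit at $\omega0^T$, and let $b_t$ be the bit at $\omega0^{t-1}10^{T-t}$. If level $|\omega|+t$ is marked, then $B_\omega=a\oplus b_t$. Therefore

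$$B_\omega=\sum_{t=1}^T\Bigl[(a-b_t+y_{|\omega|+t}-1)_++(b_t-a+y_{|\omega|+t}-1)_+\Bigr].$$

This uses $2T$ ReLUs and $T+1$ bits from the bottom of the block. Each leaf bit uses two ReLUs. Including the output, the size is at most $2((T+1)^k-1)+2(T+1)^k+1\le4(T+1)^k$.

**Proof of (ii).** Apply Lemma 13 with $K=\lceil C^2/\varepsilon^2\rceil$. At each internal node, designate as *light* one child that holds at most half of the node's leaves in $Q$. The path to a leaf in $Q$ has at most $\log_2(NK)$ light edges.

Couple $P_0$ with $P_1$ by keeping the marks and signs and flipping bits as follows. First flip the root. Below a flipped node, flip both children across an unmarked level, and flip only the light child across a marked level. For fixed marks, this is a bijection between the admissible assignments with root bit $0$ and those with root bit $1$. Both laws are uniform on these assignments, so it is a coupling.

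A leaf is flipped exactly when all $k$ of its marked edges are light. Suppose that a leaf in $Q$ has $\lambda_i$ light edges in block $i$. By the inequality of arithmetic and geometric means, it is flipped with probability

$$\prod_{i=1}^k\frac{\lambda_i}{T}\le\Bigl(\frac{\log_2(NK)}{kT}\Bigr)^k .$$

A flip changes $|x_\omega|$ by $1/T$. Lemma 13 therefore gives

$$2\varepsilon\le\mathbb E_1g-\mathbb E_0g\le\frac CT\Bigl(\frac{\log_2(NK)}{kT}\Bigr)^k+\varepsilon .$$

Substituting $\varepsilon T=1/(12\cdot6^k)$ proves (ii). ∎
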